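# Counting independence tests; optimal learning of undirected, directed acyclic and chain graph models

Claude

*Autonomous unpublished manuscript*

## Abstract

Meek showed that the pattern of a chain graph with $n$ vertices and degree $k$ can be learned from a faithful distribution with $O(n^{k+2})$ tests of conditional independence. This paper determines how many tests are needed. For all $n$ and $k$ the answer is $\Theta(n^2+nk2^k)$ if each test concerns a pair of variables, and $\Theta(nk\log n+nk2^k)$ if a test may concern sets of variables. The leading constant is also found in most cases. The optimal algorithms are randomized but never err. For fixed degree, a deterministic version uses $(1+o(1))\binom n2$ pairwise tests, which is the cost of learning an undirected graph. The algorithms are not told the degree, assume less than faithfulness, and return the largest chain graph of the equivalence class.

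## 1 Introduction

This paper compares the number of independence tests needed to learn undirected, directed acyclic and chain graph models. Meek (1995) gave an algorithm for chain graphs with complexity $O(n^{k+2})$. Studený (1997) showed how to recover the largest chain graph, and Ma et al. (2008) divided the learning problem into local ones. The algorithm of Javidian et al. (2020a) again has the bound $O(n^{k+2})$, and we know of no better published bound in terms of the degree alone. Javidian et al. (2020b) find the adjacencies with $O(n^2+nb2^b)$ tests, where $b$ is the size of the largest Markov blanket. However, $b$ can be $n/2$ at degree three, as in an undirected path each of whose vertices has its own parent.

More is known for directed acyclic graphs. Mokhtarian et al. (2021, 2024) delete one vertex at a time and use $O(n^2+nd^22^d)$ tests for in-degree $d$. They also prove a lower bound of $\Omega(n^2+nd2^d)$. Franquesa Monés et al. (2026) use $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph.

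Our main result is Theorem 5, and Theorem 6 shows that it is optimal. From Mokhtarian et al. we take the plan of deleting variables while updating Markov blankets, and the graphs used in two of the lower bounds. In a chain graph whole chain components must be deleted, and neither they nor their sets of parents have bounded size. The new parts of the paper are a test that identifies a set which can be deleted, and a way to avoid repeating that test when distant parts of the graph change.

## 2 Notation and definitions

Graphs have a vertex set $V$ of size $n$, and each edge is a *line* $\alpha-\beta$ or an *arrow* $\alpha\to\beta$. The words neighbor, path, connected and degree ignore the type and direction of edges. $ADJ(\alpha)$ is the set of neighbors of $\alpha$, and $G_W$ is the subgraph induced by $W$. Throughout, $1\le k<n$, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

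A path is *descending* if each step follows a line or follows an arrow forwards. A *chain graph* has no descending cycle that contains an arrow. Its *chain components* are the connected components left when the arrows are erased. A *parent* of a chain component is a vertex with an arrow into it.

A set $W$ is *anterior* if every descending path that ends in $W$ lies in $W$, and $an(A)$ is the smallest anterior set containing $A$. The *moral graph* $G^m$ is the undirected graph joining two vertices when they are adjacent in $G$ or are parents of the same chain component. A *minimal complex* is an induced subgraph $\alpha\to\gamma_1-\cdots-\gamma_r\leftarrow\beta$ with $r\ge1$.

**Definition 1 (Lauritzen's rule)** *For disjoint sets $A,B,S$, write $G\vdash A\perp\!\!\!\perp B|S$ when every path from $A$ to $B$ in $(G_{an(A\cup B\cup S)})^m$ meets $S$.*

Two chain graphs are *equivalent* if the rule gives the same statements for both. We write $P\models A\perp\!\!\!\perp B|S$ when the statement holds in the distribution $P$. We call $P$ *faithful* to $G$ if the statements that hold in $P$ are exactly those given by the rule. Two published results will be used.

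**Theorem 1 (Strong Completeness; Studený and Bouckaert 1998)** *Every chain graph has a faithful distribution.*

**Theorem 2 (Frydenberg 1990; see also Studený 1997)** *Chain graphs are equivalent exactly when they have the same adjacencies and the same minimal complexes. Each equivalence class has a unique member, its largest chain graph, whose arrows occur in every member.*

The upper bounds need only the following part of faithfulness. It is modeled on the adjacency and orientation conditions of Ramsey et al. (2006).

**Definition 2** *$P$ is morally faithful to $G$ if (i) every statement given by Lauritzen's rule holds in $P$, and (ii) $P\not\models\alpha\perp\!\!\!\perp\beta|S$ whenever $\alpha$ and $\beta$ are adjacent in $(G_{an(\{\alpha,\beta\}\cup S)})^m$.*

The adjacency in (ii) holds exactly when no $S'\supseteq S$ has $G\vdash\alpha\perp\!\!\!\perp\beta|S'$. Moral faithfulness therefore depends only on the equivalence class of $G$.

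A *test* asks whether $P\models A\perp\!\!\!\perp B|S$ and is answered correctly. It is *pairwise* if $A$ and $B$ are singletons. A *learning algorithm* for a class of graphs sees $P$ only through tests and may use random bits. Whenever $P$ is faithful to a member $G$ of the class, it must return a chain graph equivalent to $G$ with probability one. Its *cost* is the largest expected number of tests over these inputs.

## 3 Undirected graphical models

An undirected graph can be learned with $\binom n2$ pairwise tests by conditioning each pair on all the other variables, as in Meek's find-ug2. The following elementary lower bounds hold even if the algorithm is told $k$. In proving lower bounds we fix a faithful distribution for each graph, using Theorem 1. We also fix the random bits, since almost every choice gives a deterministic algorithm that is correct on all of these finitely many inputs. Put $p=\lfloor n/(k+1)\rfloor$.

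**Theorem 3** *A learning algorithm for undirected graphs of degree at most $k$ has cost at least $\binom{k+1}2\log_2p!$. If its tests are pairwise, it also has cost at least $\binom n2$. Both bounds hold for directed acyclic graphs as well.*

Proof — Take $k+1$ disjoint groups of $p$ vertices and put a perfect matching between every two groups. In the directed case, orient the edges by a fixed order of the groups. This gives $N=(p!)^{\binom{k+1}2}$ inequivalent graphs, and $N$ leaves of a binary decision tree have average depth at least $\log_2N$.

A pairwise test distinguishes the empty graph from a graph with one edge only if it concerns the ends of that edge. So on the empty graph every pair must be tested. □

## 4 Directed acyclic graphs

Arrows add a cost that is exponential in the degree. The device of deleting one edge from a clique appears in Mokhtarian et al. (2021) and Zhang et al. (2024). We need an exact count that is valid for all tests.

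**Theorem 4** *A learning algorithm for directed acyclic graphs of degree at most $k$ has cost at least $p\binom{k+1}22^{k-1}\ge(n-k)k2^{k-2}$.*

Proof — Let $G_0$ consist of $p$ disjoint acyclically oriented cliques of size $k+1$, together with isolated vertices. Choose one clique $K$, a pair $\{\alpha,\beta\}\subseteq K$ and a set $S\subseteq K\setminus\{\alpha,\beta\}$. Reorient $K$ by an order that lists $S$, then $\alpha$ and $\beta$, then the rest, and delete the edge between $\alpha$ and $\beta$. Call the result $G_1$. It is not equivalent to $G_0$, and its only nontrivial statement within $K$ is $\alpha\perp\!\!\!\perp\beta|S$.

Suppose that a test $A\perp\!\!\!\perp B|S'$ distinguishes $G_0$ from $G_1$. Then $K$ is the only one of the cliques that meets both $A$ and $B$, and $(A\cup B)\cap K=\{\alpha,\beta\}$ and $S'\cap K=S$. So each test excludes at most one of the $p\binom{k+1}22^{k-1}$ choices. On input $G_0$ all of them must be excluded. □

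## 5 Chain graphs

**Theorem 5** *Let $P$ be morally faithful to a chain graph $G$ with $n$ vertices, $e$ edges and degree at most $k$. There is an algorithm which, without being told $k$, always returns the largest chain graph equivalent to $G$. It has three versions.*

*(a) A deterministic version makes only pairwise tests, and their number is at most*
$$\tbinom n2+e2^{k-1}+O(n2^k+kn^{3/2}2^{k/2}).$$

*(b) A randomized version makes only pairwise tests, and their expected number is at most*
$$\tbinom n2+e2^{k-1}+O(n2^k+kn\log n).$$

*(c) A randomized version tests one variable against a set, and its expected number of tests is at most*
$$e2^{k-1}+O(n2^k+kn\log n).$$

*If tests are answered in unit time, each version runs in time $2^kk^{O(1)}n^3$.*

The proof occupies Sections 5.1 and 5.2. We begin with two facts about an anterior set $W$.

For $\alpha\in W$, let $mb_W(\alpha)$ be the set of neighbors of $\alpha$ in $(G_W)^m$. A member of $mb_W(\alpha)\setminus ADJ(\alpha)$ is a *spouse* of $\alpha$ in $W$, and a vertex with no spouse is *single* in $W$. For $C\subseteq W$, let $nb(C)$ be the set of vertices of $W\setminus C$ that are adjacent in $G$ to a member of $C$.

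**Fact 1** *Let $W$ be anterior and $\alpha\in W$.*

*(i) For $Z\subseteq W\setminus\{\alpha\}$, we have $P\models\alpha\perp\!\!\!\perp Z|W\setminus(Z\cup\{\alpha\})$ exactly when $Z\cap mb_W(\alpha)=\emptyset$.*

*(ii) A vertex $\beta\in mb_W(\alpha)$ is a spouse of $\alpha$ exactly when $P\models\alpha\perp\!\!\!\perp\beta|S$ for some $S\subseteq mb_W(\alpha)\setminus\{\beta\}$.*

*(iii) If $W'\subseteq W$ is anterior and contains $\alpha$, then $mb_{W'}(\alpha)\subseteq mb_W(\alpha)$. Equality holds if $W\setminus W'$ contains no neighbor of $\alpha$.*

Proof — Part (i) follows from Definition 2, since independence from $Z$ implies $\alpha\perp\!\!\!\perp\beta|W\setminus\{\alpha,\beta\}$ for each $\beta\in Z$. Part (iii) holds because an anterior set that meets a chain component contains the component and its parents.

For (ii), adjacent vertices are dependent given every set. If $\beta$ is a spouse, put $W_0=an(\{\alpha,\beta\})$. By acyclicity no chain component in $W_0$ has both $\alpha$ and $\beta$ as parents. Hence $S=mb_{W_0}(\alpha)$ omits $\beta$, and $G\vdash\alpha\perp\!\!\!\perp\beta|S$. By (iii), $S\subseteq mb_W(\alpha)$. □

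We call the tests in Fact 1(i) *blanket tests*.

**Fact 2** *Let $D\subseteq W$, let $W$ and $W\setminus D$ be anterior, and let every vertex of $D$ be single in $W$. Then every induced path with ends in $W\setminus D$ and nonempty interior in $D$ is a minimal complex. Consequently $nb(C)$ is complete in $(G_W)^m$ for every connected component $C$ of $D$.*

Proof — Every edge between $W\setminus D$ and $D$ is an arrow into $D$. So the path starts with a forward arrow and ends with a backward arrow. Take its first backward arrow and the last forward arrow before that. They bound a minimal complex. The ends of this complex are spouses in $W$, so they are outside $D$ and are the ends of the path.

For the last assertion, join two nonadjacent members of $nb(C)$ by a shortest path with interior in $C$. □

### 5.1 Learning chain graphs

The algorithm works in rounds. It keeps sets $U\subseteq W\subseteq V$ and a guess $h$ for the degree. At the end of each round exactly one of $U$, $W$ and $h$ changes. With $R=W\setminus U$, the following invariant is maintained.

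> $W$ is anterior, every vertex of $R$ is single in $W$, and the neighbors of every vertex outside $U$ have been correctly recorded.

For $\alpha\in U$ put
$$A(\alpha)=ADJ(\alpha)\cap R,\qquad B(\alpha)=mb_W(\alpha)\cap U,\qquad q(\alpha)=\max(0,\,h+1-|A(\alpha)|).$$
By the invariant, $A(\alpha)$ is known and $mb_W(\alpha)=A(\alpha)\cup B(\alpha)$. Call $\alpha$ *small* if $|mb_W(\alpha)|\le h$, that is, if $|B(\alpha)|<q(\alpha)$.

A vertex is *touched* in a round if one of its neighbors leaves $U$ or leaves $W$ at the end of that round. The rounds that $\alpha$ spends in $U$ are divided into *periods*. A new period starts after $\alpha$ is touched or $h$ increases.

At the start of each period, $\alpha$ receives a *watch list*. If $\alpha$ is small, the list consists of the singletons of the members of $B(\alpha)$. Otherwise it consists of $q(\alpha)$ disjoint subsets of $U\setminus\{\alpha\}$, each of which meets $B(\alpha)$. Vertices that leave $U$ are dropped from these sets. Section 5.2 says how the lists are built.

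A *trial* is a triple $\langle\alpha,Z,X\rangle$ with $\alpha\in U$, $Z$ on the watch list of $\alpha$, and $X\subseteq A(\alpha)$. Its *pieces* are the connected components of $R\setminus(A(\alpha)\setminus X)$ that meet $X$. Their union is $D=D(\alpha,X)$. The trial costs one test, and it *succeeds* if
$$P\models\alpha\perp\!\!\!\perp Z\,|\,W\setminus(D\cup Z\cup\{\alpha\}).$$
The idea is that $X$ guesses which children of $\alpha$ lie in chain components with a parent in $Z$, or descend from such components. Trials are taken in a fixed order: by $\alpha$, then by $Z$, then by increasing size of $X$.

```
Function is-single(a:vertex):boolean;
;; called only when a is small, so that mb(a) is known
   begin
      if a recorded spouse of a is still in mb(a) then return(false)
      for each b in B(a) not yet recorded as adjacent to a do
         if a is independent of b given some subset of mb(a)\{b}
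         then record b as a spouse of a and return(false)
         else record a and b as adjacent
      return(true)
   end

Function find-largest(P:distribution):graph;
   begin
      W = V; U = V; h = 1
      while U is not empty do
         begin
            build a watch list for each vertex that starts a period
            if is-single(a) for some small a in U
            then delete the first such a from U
            else if some trial succeeds
            then take the first successful trial <a,Z,X>,
                 make D(a,X) the next block and delete it from W
            else h = h + 1
         end
      make W the last block
      return(the graph with the recorded adjacencies, having lines
             within blocks and arrows from later to earlier blocks)
   end
```

Correctness rests on two further facts, in which the invariant is assumed up to the rounds in question.

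**Fact 3** *(i) $A(\alpha)$ and $B(\alpha)$ are constant during a period of $\alpha$. (ii) If $\alpha\in B(\zeta)$ in round $i$ and $\zeta$ leaves $U$ in round $j\ge i$, then $\alpha$ is touched in one of the rounds $i,\dots,j$.*

Proof — In a period, $A(\alpha)$ is constant by definition and $mb_W(\alpha)$ is constant by Fact 1(iii). This gives (i). Part (ii) is immediate if $\alpha$ and $\zeta$ are adjacent. Otherwise they are parents of a common chain component. That component contains a neighbor of $\alpha$, and it must leave $W$ before $\zeta$ is single. □

For $Z$ on the watch list of $\alpha$, call a chain component in $W$ *shared* if its parents include $\alpha$ and a member of $Z$. Let $T=T(\alpha,Z)$ consist of the shared components and all vertices of $W$ reached from them by descending paths. The pair $\langle\alpha,Z\rangle$ is *ripe* if $Z\cap ADJ(\alpha)=\emptyset$ and $T\subseteq R$. The *principal trial* of a ripe pair is $\langle\alpha,Z,T\cap A(\alpha)\rangle$.

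**Fact 4** *(i) If $\langle\alpha,Z,X\rangle$ succeeds, then $\langle\alpha,Z\rangle$ is ripe and $X\supseteq T\cap A(\alpha)$.*

*(ii) If $\langle\alpha,Z\rangle$ is ripe, then $T\ne\emptyset$ and $W\setminus T$ is anterior. The pieces of the principal trial are the connected components of $T$, and that trial succeeds.*

Proof — (i) For each $\beta\in Z$, success implies $\alpha\perp\!\!\!\perp\beta|W\setminus(D\cup\{\alpha,\beta\})$. By moral faithfulness, $Z$ contains no neighbor of $\alpha$ and no shared component lies in $an(W\setminus D)$. Thus $T\subseteq D\subseteq R$, and $T\cap A(\alpha)\subseteq D\cap A(\alpha)=X$.

(ii) The set $Z$ meets $B(\alpha)$, so it contains a spouse of $\alpha$ and $T\ne\emptyset$. The definition of $T$ makes $W\setminus T$ anterior. Put $X=T\cap A(\alpha)$, and let $C$ be a connected component of $T$. It contains a shared component, so $\alpha\in nb(C)$ and $C$ meets $X$.

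By Fact 2, any $\gamma\in nb(C)\cap R$ belongs to $mb_W(\alpha)$, and hence to $A(\alpha)\setminus X$. Therefore $C$ is a piece. There are no other pieces, since $X\subseteq T$. Finally, $Z$ does not meet $mb_{W\setminus T}(\alpha)$, so the trial succeeds by Fact 1(i). □

By Fact 4, the first successful trial is the principal trial of the first ripe pair, and the set deleted from $W$ is $T$. By Fact 1(ii), is-single answers correctly and records the right adjacencies. Single vertices remain single as $W$ shrinks. Hence the invariant is preserved.

Next we show that $h$ never exceeds $k$. Suppose $h=k$. By acyclicity there is an $\alpha\in U$ from which no descending path containing an arrow leads to $U$. If $\alpha$ is single, then it is small and some vertex leaves $U$.

If $\alpha$ is not single, some $Z$ on its watch list contains no neighbor of $\alpha$. For small $\alpha$, take the singleton of a spouse. For any other $\alpha$, the list has $k+1-|A(\alpha)|$ disjoint sets, while $\alpha$ has at most $k-|A(\alpha)|$ neighbors in $U$. The choice of $\alpha$ gives $T(\alpha,Z)\subseteq R$. So the pair is ripe and some trial succeeds.

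It follows that there are at most $2n+k$ rounds. Each vertex is touched at most $2k$ times and has at most $3k$ periods.

Let $H$ be the output. It is a chain graph with the adjacencies of $G$. Each block $D$, including the last, satisfies the hypotheses of Fact 2 at the time it is made. In particular every arrow of $H$ is an arrow of $G$.

A minimal complex of $H$ has its interior in one block and its ends in later blocks, so by Fact 2 it is a minimal complex of $G$. Conversely, the interior of a minimal complex of $G$ lies in one block $D$, because blocks are unions of chain components. Its ends are spouses in $W$ when $D$ is made, so they lie in later blocks. It is therefore a minimal complex of $H$.

By Theorem 2, $H$ is equivalent to $G$. Since $P$ is morally faithful to every graph equivalent to $G$, the same argument shows that the arrows of $H$ occur in each of them. Thus $H$ is the largest chain graph.

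### 5.2 Learning chain graphs with few tests

The function is-single spends at most $2^{k-1}$ tests in recording each edge. After it finds a spouse of $\alpha$, it makes no further test for $\alpha$ until $mb_W(\alpha)$ has shrunk. So the searches that find spouses cost at most $2^{k-1}+2^{k-2}+\cdots<2^k$ per vertex. In all, is-single uses at most
$$e2^{k-1}+n2^k\tag{1}$$
tests.

Running every trial in every round would be too expensive. The *frontier* of a set $C\subseteq R$ is $nb(C)\cap U$, and the frontier of a trial is the union of the frontiers of its pieces. Trials are omitted by two rules.

**Rule 1.** Omit a trial of $\alpha$ if it was run earlier in the current period of $\alpha$, and all of the frontier it had at that time is still in $U$.

**Rule 2.** A trial may be omitted if it has a piece $C$ for which $nb(C)$ is not complete in $(G_W)^m$.

**Fact 5** *Neither rule omits a principal trial. Hence omissions do not change the successive values of $W$, $U$ and $h$.*

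Proof — For Rule 2 this follows from Facts 2 and 4(ii). Suppose that Rule 1 applies to a principal trial $\langle\alpha,Z,X\rangle$, and let primes refer to the earlier round.

The vertex $\alpha$ has not been touched since that round, and $B(\alpha)$ is unchanged. So the shared components are the same in both rounds, and $Z'$ contains no neighbor of $\alpha$. Thus $T=T'\cap W$ and $T'\cap A(\alpha)=X$. Every shared component meets $X$.

If $T'$ met $U'$, there would be a path within $T'$ from $X$ to $U'$. This path avoids $A(\alpha)\setminus X$, so its first vertex in $U'$ belongs to the earlier frontier. That vertex is still in $U$, and hence lies in $T\cap U$, contradicting ripeness.

So the trial was already principal in the earlier round. It then succeeded and ended the period of $\alpha$, a contradiction. □

In a period with $|A(\alpha)|=a$, the vertex $\alpha$ has at most $q(\alpha)2^a\le2^h$ trials, and none if $a>h$. A period is determined by $a$, by $h$, and by the number of neighbors of $\alpha$ outside $W$. Given $a$, there are at most $k+1-a$ values of $h\ge a$, at most $k+1-a$ values of that number, and $q(\alpha)\le k+1-a$. Running every trial once in each period therefore costs at most
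$$n\sum_{a=0}^k(k+1-a)^32^a=O(n2^k).\tag{2}$$

It remains to count *repeats*, that is, pairs of consecutive runs of one trial in rounds $i<i'$ of one period of $\alpha$. By Rule 1, some vertex of the frontier of round $i$ leaves $U$ in one of the rounds $i,\dots,i'-1$. Call the first such vertex $\zeta$ the *cause* of the repeat. Since $\alpha$ stays in $U$ and is not touched in these rounds, Fact 3(ii) gives
$$\alpha\notin B(\zeta)\cup\{\zeta\}\quad\text{in round }i.\tag{3}$$
So Rule 2 could have prevented every repeat. The three versions differ in how they look for occasions to apply it, and in how they build watch lists.

**Version (a).** Put $t=\lceil\sqrt{n2^h}\,\rceil\ge h+1$. When a vertex $\zeta$ starts a period, scan $U$ in a fixed order with pairwise blanket tests, until $t$ members of $B(\zeta)$ are found or $U$ is exhausted. This also supplies a watch list of singletons.

A pair found independent in a scan is skipped in later scans, as Fact 1(iii) permits. The scans thus receive at most $\binom n2$ independent answers. Since there are at most $3kn$ periods, they receive $O(kn\sqrt{n2^k})$ dependent answers.

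Omit a trial of $\alpha$ if its frontier contains a vertex $\zeta\ne\alpha$ with $|B(\zeta)|<t$ and $\alpha\notin B(\zeta)$. This is an instance of Rule 2, and it needs no further tests.

By (3), the cause $\zeta$ of a repeat now has $|B(\zeta)|\ge t$ in round $i$. By Fact 3(ii), at least $t$ touches occur in the rounds $i,\dots,i'-1$. So if $s$ touches occur in the whole graph during a period of $\alpha$, that period has at most $2^hs/t\le s\sqrt{2^k/n}$ repeats. There are at most $2kn$ touches in all. Summing over periods and vertices gives at most $2kn^{3/2}2^{k/2}$ repeats. With (1) and (2), this proves (a).

**Version (b).** Build the watch lists by the same scans, stopping at $q(\alpha)$ members. This costs at most $\binom n2+O(k^2n)$ tests.

Call a connected component of $R$ a *region*. A piece $C$ that is not a region has a neighbor $\gamma\in A(\alpha)$. Omit the trial unless every frontier vertex of $C$ other than $\alpha$ is adjacent to $\gamma$ and belongs to $B(\alpha)$. Since $\gamma$ is single, this is an instance of Rule 2. To apply it, test $\alpha$ once per period against the at most $k^2$ vertices of $U$ adjacent to $A(\alpha)$. This takes $O(k^3n)$ blanket tests. By (3), the cause of a repeat now lies in the frontier of a piece that is a region.

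Regions change in two ways. First, when $\zeta$ leaves $U$, the regions with $\zeta$ in their frontier end, and together with $\zeta$ they form a new region. Second, when $T$ leaves $W$, the regions contained in $T$ end.

In the second case, any other region $C$ stays connected and keeps its frontier. To see this, let $K$ be a connected component of $T$ inside $C$. It has a neighbor $\gamma\in C\setminus T$. Since $\gamma$ is single, Fact 2 makes it adjacent to all the rest of $nb(K)$, so connections through $K$ can be made through $\gamma$. We regard $C\setminus T$ as the same region.

Thus there are at most $n$ regions in the whole run, and each region $C$ has one frontier $F_C$ throughout its life. We ignore those with empty frontier. All the others end, since $U$ is eventually empty.

Draw independent uniformly random orders $\prec_1,\prec_2,\dots$ of $V$. The $r$th *leader* of $C$ is the first member of $F_C$ under $\prec_r$. The region *passes check $r$* if that leader is adjacent in $(G_W)^m$ to every other member of $F_C$. Checks use pairwise blanket tests, and an answer is reused until one of its two vertices is touched.

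At the start of every round, apply check 1 to every region. Apply checks $2,\dots,h^2$ to the regions that pass it. By Rule 2, omit every trial with a piece that fails a check.

By Fact 5, the successive values of $W$, $U$ and $h$ do not depend on the random orders. So the regions and their lives are fixed, and the leaders of each region are independent and uniform in its frontier.

Let $s_C$ count the times during the life of $C$, including its last round, that a member of $F_C$ is touched or leaves $U$. A vertex lies in at most $k$ frontiers at once, so
$$\sum_Cs_C\le k(2k+1)n.\tag{4}$$

If $C$ ends because $\zeta$ leaves $U$, let $N_C$ be the set $F_C\cap(B(\zeta)\cup\{\zeta\})$ in the first round of $C$. If $C$ ends by deletion, let $N_C=F_C$. In both cases $|N_C|\le s_C$: the first case follows from Fact 3(ii), and in the second the deletion touches all of $F_C$. Since $B(\zeta)$ only shrinks, a check can be passed only if its leader is in $N_C$.

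**Fact 6** *The checks use $O(kn\log n+k^4n)$ tests in expectation.*

Proof — Put $f=|F_C|$. A check costs at most $f$ tests when first applied to $C$. Afterwards a touch of the leader forces at most $f$ new tests, and a touch of another frontier vertex forces at most one. The expected cost of touches is therefore at most $2s_C$ per check.

A check $r\ge2$ is applied only if the first leader is in $N_C$. This event is independent of $\prec_r$, so the check has expected cost at most $\min(1,s_C/f)(f+2s_C)\le3s_C$. By (4), these checks and the touches for check 1 cost $O(k^4n)$ in all.

It remains to count the first application of check 1 to each region. This costs at most $k$ tests if the region is a new singleton. Otherwise $C$ is formed from $\zeta$ and regions $C_1,\dots,C_l$. Let the weight $w$ of a region be the number of vertices that have ever belonged to it or to its predecessors. Take $C_1$ to be the heaviest. Then
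$$g:=|F_C\setminus F_{C_1}|\le k\bigl(1+w(C_2)+\cdots+w(C_l)\bigr).$$

If $C$ and $C_1$ have the same first leader, only $g$ tests are needed beyond those charged to touches in $s_{C_1}$. Since $F_{C_1}\subseteq F_C\cup\{\zeta\}$, the leaders differ with probability at most $(g+1)/(f+1)$. The expected cost is thus at most $2g+1$.

Each time a vertex is counted in one of $w(C_2),\dots,w(C_l)$, the weight in which it is counted at least doubles. So the numbers $g$ sum to at most $kn(1+\log_2n)$. □

**Fact 7** *The expected number of repeats is $O(n2^k)$.*

Proof — Consider a repeat of a trial of $\alpha$ in rounds $i<i'$, with cause $\zeta$. Let $C$ be a region that is a piece in round $i$ and has $\zeta\in F_C$. Deleting $C$ would touch $\alpha$, and no other vertex of $F_C$ leaves $U$ before $\zeta$. Hence $C$ ends when $\zeta$ leaves $U$.

Let $h_C$ be the value of $h$ in that last round, which is also its value in round $i$. Charge the repeat to $\langle\alpha,C\rangle$. All repeats so charged lie in one period of $\alpha$ and span the end of $C$. So there is at most one for each trial, and at most $2^{h_C}$ in all.

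Fix a region $C$ that ends with the departure of $\zeta$, and put $f=|F_C|$ and $L=h_C^2$. List $F_C\setminus\{\zeta\}$ by the first round of the life of $C$ in which each vertex is outside $B(\zeta)$. Put last the vertices for which there is no such round.

Suppose the $j$th vertex is charged. By (3), $C$ passed $L$ checks in a round in which the first $j$ vertices were all outside $B(\zeta)$. Then none of the $L$ leaders is among these $j$ vertices, and all of them are in $N_C$. The expected number of charged vertices is therefore at most
$$\sum_{j=1}^f\min\left(1-\frac jf,\ \frac{s_C}f\right)^L\le\frac{2s_C}L.$$
For the inequality, the sum is at most $f/(L+1)$, which suffices if $s_C\ge f/2$. If $s_C<f/2$, it is at most $f(s_C/f)^L\le s_C2^{1-L}\le s_C/L$.

Finally, $2^h/h^2=O(2^k/k^2)$ for $1\le h\le k$. By (4), the expected number of repeats is at most $\sum_C2s_C2^{h_C}/h_C^2=O(n2^k)$. □

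Since $k^4=O(2^k)$, part (b) follows from (1), (2) and Facts 6 and 7.

**Version (c).** Only the construction of watch lists differs from (b). If $q(\alpha)=0$ the list is empty. If $\alpha$ was small in an earlier period it is still small, and we retest the at most $k$ members of its old list that remain in $U$.

Otherwise assign the vertices of $U\setminus\{\alpha\}$ independently and uniformly to $(h+1)^3$ bins, and make one blanket test for each nonempty bin. If at least $q(\alpha)$ bins meet $B(\alpha)$, then $\alpha$ is not small, and the first $q(\alpha)$ such bins form the list.

If fewer bins meet $B(\alpha)$, find members of $B(\alpha)$ one at a time by binary search with blanket tests. Stop when $q(\alpha)$ are found or none remain, and list their singletons. This costs $O(h\log n)$ tests.

For each vertex the binary search occurs at most once while the vertex is small. While it is not small, the search requires two of $q(\alpha)\le h+1$ fixed members of $B(\alpha)$ to share a bin. This has probability less than $1/h$. With at most $3k$ periods per vertex, the lists cost $O(k^4n+kn\log n)$ tests in expectation.

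The bins are drawn independently of the random orders, so Facts 6 and 7 hold conditionally on the bins. This proves (c).[^1]

In every version there are $O(n)$ rounds with at most $n2^k$ trials each. Finding the pieces of a trial, applying the rules and writing down its test take $k^{O(1)}n$ steps. The lists, checks and calls to is-single fit within the same total of $2^kk^{O(1)}n^3$. This completes the proof of Theorem 5. □

The assumption of Theorem 5 is strictly weaker than faithfulness. Let $\alpha,\epsilon_1,\epsilon_2,\epsilon_3$ be independent standard normal variables, and put $\beta=\alpha+\epsilon_1$, $\gamma=\alpha+\epsilon_2$ and $\delta=\beta-\gamma+\epsilon_3$. Cancellation makes $\alpha$ and $\delta$ independent, so the distribution is not faithful to the graph of these equations. Direct calculation shows that every partial covariance required by Definition 2(ii) is nonzero.

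[^1]: The supporting devices are borrowed. Watch lists resemble the watched literals of Moskewicz et al. (2001), and leaders are chosen as in min-wise hashing (Broder et al. 2000). The weight argument is the usual one for union by size. Binary search on sets is standard in group testing and in learning hidden graphs (see Angluin and Chen 2008).

### 5.3 Relating the learning problems

Let $Q_{set}(n,k)$ be the least cost of learning chain graphs with $n$ vertices and degree at most $k$. Let $Q_{pair}(n,k)$ be the least cost when all tests are pairwise.

**Theorem 6** *For all $1\le k<n$,*
$$Q_{pair}(n,k)=\Theta(n^2+nk2^k),\qquad Q_{set}(n,k)=\Theta(nk\log n+nk2^k).$$
*Moreover, as $n\to\infty$ with $k=o(n)$,*

*(i) $Q_{pair}(n,k)\sim\binom n2$ if $k2^k=o(n)$;*

*(ii) $Q_{pair}(n,k)\sim nk2^{k-2}$ if $n=o(k2^k)$;*

*(iii) $Q_{set}(n,k)\sim nk2^{k-2}$ if $\log n=o(2^k)$.*

*The same statements hold for directed acyclic graphs.*

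Proof — The upper bounds follow from Theorem 5(b) and (c), since $e\le nk/2$ and $kn\log n=O(n2^k+n\log^2n)$.

Theorems 3 and 4 give the lower bounds. We have $p(k+1)\ge n/2$, $p!\ge p^{p/2}$ and $2^k\ge\log_2(2k+2)$. Averaging the two bounds that hold for all tests gives
$$Q_{set}(n,k)\ge\frac p4\binom{k+1}2(\log_2p+2^k)\ge\frac{nk}{16}\max(\log_2n,\,2^k).$$
Also $Q_{pair}\ge\binom n2$ and $Q_{pair}\ge Q_{set}\ge(n-k)k2^{k-2}$. All of these lower bounds were proved for directed acyclic graphs. □

Thus, at every degree, chain graphs cost only a constant factor more than directed acyclic graphs. With pairwise tests and $k2^k=o(n)$, all three classes cost asymptotically one test for each pair of variables.

## 6 Final Remarks

The bound $O(n^{k+2})$ for learning chain graphs has been replaced by the optimal order, under a weaker assumption and with the largest chain graph as output. Three questions remain.

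- The deterministic version has the optimal leading constant if $k^22^k=o(n)$, or if $n=o(2^k)$ and $k=o(n)$. In between it may lose a factor $O(\sqrt{\log n})$. We do not know whether the bounds of Theorem 5(b) and (c) can be met without randomization.

- When $k2^k$ is of order $n$, the bounds on $Q_{pair}$ differ by a factor of at most $2+o(1)$. The leading constant in this range is open, as is that of $Q_{set}$ when $2^k=O(\log n)$.

- Unlike Meek's algorithm, ours conditions on large sets. Some such price is unavoidable: Korhonen et al. (2024) show that if conditioning sets have bounded size, undirected graphs of fixed degree $2r\ge6$ need $\Omega(n^{r-3})$ pairwise tests. The results here assume correct answers to the tests, and the behavior of the algorithm on finite samples remains to be studied.
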